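# Federated Reinforcement Learning without Waiting: Almost Optimal Regret Costs Quadratic Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated reinforcement learning in tabular episodic Markov decision processes when the server may not wait for slow agents, and an agent's speed may depend on what it has observed. With waiting, $M$ agents are known to reach the almost optimal regret $\tilde O(\sqrt{H^2SAMT})$ using a number of uploads that is linear in $M$ and logarithmic in $T$. We prove that no algorithm can do this without waiting, and we determine the trade-off. With $B$ uploads and adversarial initial states, the minimax regret is
$$\tilde\Theta\Big(\sqrt{H^2SAMT\,(1+B^\star/B)}\Big),\qquad B^\star=\frac{M^2S}{\sqrt{AH}},$$
provided that $M\ge SAH$, $H\gtrsim A+\log S$, $B=\tilde\Omega(MS)$ and $T$ is large. Hence almost optimal regret needs quadratically many uploads in $M$. The lower bound covers all algorithms, with honest agents, messages of any length and a free downlink. The upper bound is attained by a deterministic algorithm with no synchronization.

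## 1 Introduction

In federated reinforcement learning (FRL), several agents explore copies of one unknown environment and pool what they learn through a central server. The aim is to learn as fast as one agent holding all the data, with little communication. In practice, agents run at different speeds, and speed is often tied to experience. A robot that fails is taken away for repair, and a dissatisfied user closes the application. Data that have not yet been uploaded are then missing for reasons that depend on those data.

### 1.1 Waiting in federated RL: prior works and limitations

Consider $M$ agents and an episodic Markov decision process (MDP) with $S$ states, $A$ actions and $H$ steps. Let $T$ be the average number of steps per agent. Regret $\tilde O(\sqrt{H^2SAMT})$ is called almost optimal, since it matches the centralized lower bound (Domingues et al., 2021). Tildes hide logarithmic factors.

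FedQ-Advantage (Zheng et al., 2025) attains this regret in two modes.

- In the first, the server waits until every agent has explored enough. The agents make $\tilde O(MH^2SA)$ uploads.
- In the second, designed for heterogeneous speeds, the fastest agent forces a synchronization. The bound grows to $\tilde O(M^2H^2SA)$, and the server still needs an answer from every agent before it continues.

The factor $M^2$ also appears in the asynchronous algorithms of He et al. (2022) and Min et al. (2023). The lower bounds that we know of are linear in $M$ (Wang et al., 2020; Amani et al., 2023; Min et al., 2023). This leaves the following question.

> *How much communication does almost optimal regret require if the server never waits?*

### 1.2 Summary of our contributions

Let $S_1\le S$ be the number of states from which the adversary may start an episode. The setting of Zheng et al. (2025) is $S_1=S$. Our answer is
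$$B^\star=\frac{M^2S_1^{3/2}}{\sqrt{SAH}}.\tag{1}$$

- **Algorithmic design.** We propose FedPack, a policy elimination algorithm without rounds. The server hands out short jobs and spreads the unfinished ones evenly. It trusts an estimate once the delivered data outweigh what slow agents could be holding.

- **Performance guarantees.** With $B$ uploads, FedPack has regret $\tilde O(\sqrt{H^2SAMT(1+B^\star/B)})$ for large $T$, under arbitrary data-dependent speeds. We prove a matching lower bound for all algorithms. In particular, for a fixed MDP size, logarithmically many uploads per agent give at most a polylogarithmic speedup. This holds even if 99% of the agents run at full speed at every moment.

- **Technical novelty.** (1) *Hiding the MDP from an interactive algorithm.* We stall each agent according to its own unreported data, so that the surviving data look as if all actions were equally good. The argument covers event-triggered uploads, whose timing carries information. (2) *Amortizing the missing data.* Stalled agents can be released and stalled again, so the total amount of delayed data has no useful bound. We instead bound the sum, over all estimated quantities, of the largest amount that is ever outstanding.

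**Table 1.** Regret and uploads for $S_1=S$, up to logarithmic factors. The last two rows are under the conditions of Corollary 4.4.

| Algorithm | Waits for all agents | Regret | Uploads |
|---|---|---|---|
| FedQ-Advantage, not forced (Zheng et al., 2025) | yes | $\sqrt{H^2SAMT}$ | $MH^2SA$ |
| FedQ-Advantage, forced (Zheng et al., 2025) | for their answers | $\sqrt{H^2SAMT}$ | $M^2H^2SA$ |
| Min et al. (2023), with $d=SA$ | no | $\sqrt{H^3S^3A^3MT}$ | $M^2HSA$ |
| FedPack (**this work**) | no | $\sqrt{H^2SAMT}$ | $M^2S/\sqrt{AH}$ |
| Lower bound (**this work**) | no | $\sqrt{H^2SAMT}$ | $M^2S/\sqrt{AH}$ |

Section 2 formulates the problem, Section 3 describes FedPack, and Section 4 states the guarantees. Section 5 concludes. Related works and all proofs are in the appendices.

## 2 Background and problem formulation

### 2.1 Preliminaries

**Tabular episodic MDP.** We write $x=(s,a,h)$ for a state-action-step triple and $X=SAH$ for the number of triples. Rewards $r_h(s,a)\in[0,1]$ are deterministic and known. The law $\mathbb P_x$ of the next state is unknown. Episodes start in a known set $\mathcal S_1$ of $S_1$ states.

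**Policies and value functions.** Let $V_h^\pi$ and $V_h^\star$ be the value of policy $\pi$ and the optimal value at step $h$. Let $\pi^\star$ be a deterministic optimal policy. For a sequence of functions $\phi=(\phi_h)$, we write $\mathbb P_x\phi$ and $\mathbb V_x(\phi)$ for the mean and variance of $\phi_{h+1}(s')$ under $s'\sim\mathbb P_x$.

Given an initial state, $d^\pi(x)$ is the probability that $\pi$ visits $x$. A tilde on $V$, $d$ or $\mathbb E$ refers to an estimated model $\tilde{\mathbb P}$.

### 2.2 The federated RL framework without waiting

Time is divided into slots. Each slot has four parts.

1. The server may send messages to the agents free of charge. Each agent then decides whether to request an upload.
2. A *scheduler* picks a nonempty set of active agents and an initial state in $\mathcal S_1$ for each. It knows the MDP, the past trajectories and messages, and the current requests. It does not know future transitions.
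3. Each active agent that made a request *uploads* a message and receives a reply. Messages may have any length.
4. Each active agent plays one episode.

An active agent cannot decline to play, and an agent may stay inactive forever. The server is not told who is active, so a heartbeat counts as an upload.

The process stops after $N=MK$ episodes, and $T=HK$. We number the episodes chronologically. Episode $k$ has agent $m_k$, initial state $s_1^k$ and policy $\pi^k$, and
$$\mathrm{Regret}(T)=\sum_{k=1}^N\big(V_1^\star-V_1^{\pi^k}\big)(s_1^k).$$
Note that $H^3SAN=H^2SAMT$.

## 3 Algorithm design

### 3.1 Basic structure: jobs and unaligned phases

For each initial state $c$, the server keeps a set $\Pi$ of deterministic policies and shrinks it in phases $\ell=0,1,\dots$. In phase $\ell$, these policies should be $\epsilon_\ell$-optimal from $c$, where $\epsilon_\ell=H2^{-\ell}$. Different initial states may be in different phases. Those in phase $\ell$ use all phase-$\ell$ measurements, whichever initial state produced them.

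Every agent holds one *job* for each $c$. The job tells it what to play in its next several episodes that start from $c$. Jobs are never cancelled.

### 3.2 Algorithm details

The inputs are $N$, an upload budget $B$ and a confidence level $\delta\in(0,1)$. Let $\iota=4\log(2XMN/\delta)$ and let $C_0$ be a large absolute constant. Set
$$\gamma_\ell=\frac{\epsilon_\ell}{500^2S^2H^3},\qquad \alpha_\ell=\frac{C_0\iota^4H^2(1+X\epsilon_\ell)}{\epsilon_\ell^2},\qquad \beta_\ell=\frac{C_0\iota^4H^2}{\epsilon_\ell},$$
$$n_\ell=\min\Big\{\lceil 2N/B\rceil,\ \big\lceil\alpha_\ell\sqrt{X/S_1}\big\rceil\Big\},\qquad n^{\rm sc}_\ell=\big\lceil 2592H^7S^5A\iota^5/\gamma_\ell\big\rceil .$$
We describe phase $\ell$ for initial state $c$, and drop the index $\ell$.

**Step 1. Scouting.** A *scouting job* lasts $n^{\rm sc}$ episodes and uses only its own data. Before its $t$-th episode, let $N_t(x)$ be its visit counts and $e_t(x)=1/\max\{1,N_t(x)\}$. Let $\hat d_t^\pi$ be the visit probabilities in its empirical model, which is arbitrary on unvisited triples. The agent plays a policy in
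$$\arg\max_{\pi\in\Pi}\sum_x\hat d_t^\pi(x)e_t(x).$$
At the end it returns its empirical model. The first model to arrive is the *scout model* $\tilde{\mathbb P}$ of $(c,\ell)$.

**Step 2. Items and counters.** An *item* is a pair $i=(x_i,v_i)$, where $x_i$ is a triple and $v_i\in[4H\gamma,1]$ is a power of two. The items of $\pi\in\Pi$ are
$$I(\pi)=\{(x,v):\ v\le\tilde d^\pi(x)<2v\}.$$
They have distinct triples, and $|I(\pi)|\le SH$.

A *size* is a power of two $g\in[1,SH]$. For each phase, size and item, the server keeps two counters, shared by all initial states:

- $\nu_i$ is the number of reported episodes of jobs that carry $i$;
- $\mu_i$ is the number of *outstanding* jobs that carry $i$, meaning handed out and not yet reported complete.

The item is *open* for this phase and size until the first time that
$$\nu_i\ \ge\ g\alpha+\sqrt{\alpha n\mu_i\min\{g\mu_i,M\}}+M\beta.\tag{2}$$
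From then on it is *closed*. New jobs carry only open items, so (2) remains true.

**Step 3. Packing and measuring.** For each size $g$, start from $I=\bigcup_{\pi\in\Pi}I(\pi)$. A *group* is a set of $g$ open items of $I$, together with a policy $\pi\in\Pi$ such that $I(\pi)$ contains them. The server chooses a maximal family of disjoint groups, called a *packing*, and replaces $I$ by their union.

A group is *alive* while at least $g/2$ of its items are open. When an agent needs a job for $c$, the server picks an alive group with the fewest outstanding jobs. The resulting *measuring job* plays the group's policy for $n$ episodes and *carries* the group's currently open items. When no group is alive, the server packs again. It moves to the next size when the packing is empty.

Suppose episode $k$ belongs to a measuring job with policy $\pi$. We write $\tilde{\mathbb P}^k$ for the job's scout model, and use $W^k=\tilde V^\pi$ as its reference function. For each carried item $i$ with triple $x=(s,a,h)$, the agent computes
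$$Y_{k,i}=\frac{\mathbb I[(s_h^k,a_h^k)=(s,a)]}{\tilde d^\pi(x)}\Big(W^k_{h+1}(s^k_{h+1})-\tilde{\mathbb P}^k_xW^k\Big).$$

**Step 4. Elimination.** For each item $i$, take the largest size for which it is closed. Summing over the $\nu_i$ episodes reported so far for that size, let
$$\hat u_i=\frac1{\nu_i}\sum_k\Big(Y_{k,i}+(\tilde{\mathbb P}^k_{x_i}-\tilde{\mathbb P}_{x_i})W^k\Big),\qquad \hat V^\pi=\tilde V_1^\pi(c)+\sum_{i\in I(\pi)}\tilde d^\pi(x_i)\,\hat u_i .\tag{3}$$
The server keeps the policies with $\hat V^\pi\ge\max_{\pi'\in\Pi}\hat V^{\pi'}-\epsilon/4$.

**Algorithm 1: FedPack (central server).** After each upload, the server updates the counters and closes items. The routine below is resumed whenever an agent needs a job for $c$. It pauses after handing out one job.

```
Π ← all deterministic policies
for ℓ = 0, 1, 2, ...
    while no scouting job of (c, ℓ) has returned: hand out a scouting job
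    for each size g
        I ← union of I(π) over π in Π
        repeat
            choose a packing of the open items of I;  I ← union of its groups
            while some group is alive: hand out a measuring job
        until I is empty
    shrink Π using (3)
```

**Algorithm 2: FedPack (agent).**

```
whenever active:
    if this is the first activation, or a job has been completed:
        upload all unreported results, including those of unfinished measuring jobs
        receive a job for every initial state that lacks one
    observe the initial state c and play one episode of the job for c
```

### 3.3 Intuition behind the algorithm design

**Why $M^2$.** An agent's $n$ unreported episodes deviate from their mean by about $\sqrt n$. By stalling the agents whose deviation is positive, the scheduler shifts the server's total by about $M\sqrt n$. This is harmless only if it is below the sampling noise $\sqrt N$. With $n=N/B$, that means $B\gtrsim M^2$.

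**The closing rule.** Suppose a policy has $g$ uncertain items, each with $\mu$ outstanding jobs. To bias its value, the scheduler can use at most $\min\{g\mu,M\}$ agents. The middle term of (2) pays for these choices. Reporting unfinished jobs keeps each agent's hidden data within one time interval, so they remain a single choice.

**Spreading the jobs.** If all agents worked on one group, the scheduler could aim all $M$ of them at each group in turn. Under our rule, the $j$-th last group to die never has more than $M/j+1$ outstanding jobs. Reusing agents then gains only a harmonic sum.

## 4 Performance guarantees

**Theorem 4.1 (Regret of FedPack).** Let $M\ge SAH$. For every MDP and every scheduler, with probability at least $1-\delta$,
$$\mathrm{Regret}(T)\le\tilde O\Big(\sqrt{H^2SAMT\,(1+B^\star/B)}+M\,\mathrm{poly}(HSA)\Big).$$

**Theorem 4.2 (Communication of FedPack).** There is an absolute constant $C$ with the following property. If $M\ge SAH$ and $B\ge CS_1M\iota^4$, then FedPack makes at most $B$ uploads in every execution. It exchanges $\tilde O(BSAH+S_1MS^2AH)$ scalars.

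For $S_1=S$, almost optimal regret thus takes $\tilde O(M^2S^2\sqrt{AH})$ scalars. The bound for FedQ-Advantage with forced synchronization is $\tilde O(M^2H^3S^2A)$.

Call a scheduler *$f$-limited* if at most $f$ agents are inactive in each slot.

**Theorem 4.3 (Lower bound).** Let $S\ge5$, $A\ge2$, $H\ge3\log_2(2S)$, $1\le f<M$, $B\ge S_1M$ and $K\ge\max\{S_1M,SAH\}$. Put
$$\kappa=\min\{SH/S_1,\ \sqrt{SAH/S_1}\}.$$
Consider any algorithm, possibly randomized, that makes at most $B$ uploads in expectation for every MDP and $f$-limited scheduler. Then for some MDP and $f$-limited scheduler,
$$\mathbb E\,\mathrm{Regret}(T)=\Omega\Big(\sqrt{H^3SAN}+\frac{HS_1f}{\log(BSH)}\sqrt{\frac{\kappa N}{B}}\Big).$$

If $A\le SH/S_1$, the second term equals
$$\sqrt{H^2SAMT}\cdot\frac fM\cdot\frac{\sqrt{B^\star/B}}{\log(BSH)}.$$
Taking $f=M-1$ here and $\delta=1/N$ in Theorem 4.1 gives the main result.

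**Corollary 4.4 (The trade-off).** Let $S\ge5$, $2\le A\le SH/S_1$, $H\ge3\log_2(2S)$, $M\ge SAH$, $B\ge CS_1M\iota^4$ and $T\ge M\,\mathrm{poly}(HSA)$. The minimax expected regret with $B$ uploads is
$$\tilde\Theta\Big(\sqrt{H^2SAMT\,(1+B^\star/B)}\Big).$$
In particular, $\tilde\Theta(B^\star)$ uploads are necessary and sufficient for almost optimal regret.

Define the speedup as the squared ratio of the regret of $M$ isolated agents, of order $M\sqrt{H^2SAT}$, to the federated regret. For $S_1=S$, the best possible speedup is
$$\tilde\Theta\Big(\min\Big\{M,\ \frac BM\cdot\frac{\sqrt{AH}}S\Big\}\Big).$$
It is capped by the number of uploads per agent, however many agents join.

## 5 Conclusion

When speeds may depend on the data, refusing to wait raises the communication needed for almost optimal regret from linear to quadratic in the number of agents. In the regime of Corollary 4.4, we determined the trade-off in all parameters up to logarithmic factors.

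Several points remain open. For $A>SH/S_1$, our regret bounds differ by a factor of at most $(AS_1/(SH))^{1/4}$, up to logarithms. The upper bound assumes $M\ge SAH$ and does not benefit from a small $f$. FedPack stores models, enumerates policies and has a large burn-in polynomial. We do not know whether an efficient model-free algorithm attains the same trade-off.

---

**Organization of the appendix.** Appendix A lists notation and Appendix B discusses related works. Appendix C collects basic facts and concentration inequalities. Appendices D, E and F prove Theorems 4.1, 4.2 and 4.3.

## A Notation table

| Symbol | Meaning |
|---|---|
| $X$, $N$, $S_1$ | numbers of triples, episodes and possible initial states |
| $\Gamma$ | $S_1^{3/4}X^{1/4}$, so that $B^\star=\Gamma^2M^2/X$ |
| $\epsilon$, $\gamma$ | accuracy of the active policies and of the scout model |
| $n$, $g$ | length and size of a measuring job |
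| $\nu_i$, $\mu_i$ | reported episodes and outstanding jobs of item $i$ |
| $\mathrm{Hel}(P,P')$ | $\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$ |
| $\Delta_x$ | $\mathrm{Hel}(\mathbb P_x,\tilde{\mathbb P}_x)$ |
| $\mathcal F_k$ | everything before the transitions of episode $k$ are drawn |

## B Related works

**Federated RL.** Zheng et al. (2024, 2025), H. Zhang et al. (2025) and Liang et al. (2026) use rounds in which all agents report. Salgia and Chi (2024) bound the rounds needed by a class of federated $Q$-learning methods with a generative model.

The closest asynchronous works are He et al. (2022) and Min et al. (2023). We borrow their device of writing the server's data as all data minus the unreported data. Our lower bound needs a scheduler that sees trajectories and can delay an upload. It says nothing about schedules fixed in advance.

**Batched RL and variance reduction.** Policy elimination guided by a crude model comes from D. Qiao et al. (2022) and Z. Zhang et al. (2022), who assume a fixed initial state. The estimator (3) is a doubly robust correction (Jiang and Li, 2016). It uses a reference function in the spirit of Z. Zhang et al. (2020) and Zheng et al. (2025). Scouting with bonuses $1/N_t(x)$ follows Ménard et al. (2021).

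**Distributed computing.** That an adaptive scheduler can hide one vote per process, so that quadratically many votes are needed, is classical for shared coins and consensus (Aspnes, 1998; Attiya and Censor, 2008). Theorem 4.3 is a statistical counterpart. Balancing workers over the remaining tasks is standard in fault-tolerant computing (Kanellakis and Shvartsman, 1992).

**Missing and corrupted data.** Selective missingness can make distributions indistinguishable (Manski, 2003). Corrupting a fraction $\eta$ of batches of length $n$ causes bias of order $\eta/\sqrt n$ (M. Qiao and Valiant, 2018), and Chen et al. (2023) study RL with such Byzantine agents. Su et al. (2023) show an error floor when an adversary deletes a fraction of the data in every round. In our model, agents are honest and late data are kept, so more communication removes the bias. Union bounds over deleted sets are familiar from robust statistics (Steinhardt et al., 2018).

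## C Basic facts and concentration inequalities

In Appendices C–E we assume $M\ge X$, and $O(\cdot)$ hides absolute constants that do not depend on $C_0$. Phase $\ell$ can end only if $2^\ell\le n_\ell^{\rm sc}\le N$. Hence there are at most $\log_2N+2$ phases. There are $O(\iota)$ sizes, and $O(X\iota)$ items in each phase.

**Lemma C.1.** Let $P,P'$ be distributions on a finite set.

(a) If $0\le\phi\le b$, then $|\sqrt{P\phi}-\sqrt{P'\phi}|\le\sqrt{b\,\mathrm{Hel}(P,P')}$. Hence $P\phi\le2P'\phi+2b\,\mathrm{Hel}(P,P')$.

(b) For every $\phi$, we have $|(P-P')\phi|^2\le2\,\mathrm{Hel}(P,P')\,(P+P')\phi^2$. If $0\le\phi\le b$, then $|(P-P')\phi|\le b\sqrt{\mathrm{Hel}(P,P')}$.

(c) The trajectory laws of $\pi$ under $\mathbb P$ and $\tilde{\mathbb P}$ satisfy $\mathrm{Hel}\le H\sum_xd^\pi(x)\Delta_x$. The same holds with $\tilde d^\pi$ in place of $d^\pi$.

*Proof.* Part (a) is the triangle inequality for the vectors $(\sqrt{P(y)\phi(y)})_y$ and $(\sqrt{P'(y)\phi(y)})_y$.

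For (b), factor $P-P'=(\sqrt P-\sqrt{P'})(\sqrt P+\sqrt{P'})$ and apply Cauchy–Schwarz. The second claim is the first applied to $\phi-b/2$.

For (c), let $Q_h$ be the trajectory law that uses $\mathbb P$ for the first $h$ transitions and $\tilde{\mathbb P}$ afterwards. Then $\mathrm{Hel}(Q_{h-1},Q_h)=\sum_{s,a}d^\pi(s,a,h)\Delta_{(s,a,h)}$. Apply the triangle inequality for $\sqrt{\mathrm{Hel}}$ and Cauchy–Schwarz. The last claim follows by symmetry. ∎

**Lemma C.2 (Scouting).** With probability at least $1-\delta/2$, every returned model satisfies
$$\sum_x\tilde d^\pi(x)\Delta_x\le\gamma\quad\text{for all }\pi\text{ in the set }\Pi\text{ of its job}.\tag{4}$$

*Proof.* Fix a job with $n^{\rm sc}\le N$. Draw its transitions in advance, so that its run does not depend on the scheduler.

The empirical law of $j$ samples on $S$ points has KL divergence above $y$ from the true law with probability at most $(j+1)^Se^{-jy}$ (Cover and Thomas, 2006, Theorem 11.2.1). Also $\mathrm{Hel}\le\mathrm{KL}$. So, except with probability $XNe^{-\iota}$, the job's empirical model satisfies $\Delta_x\le2S\iota\,e_t(x)$ for all $x$ and $t$.

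Let $U_t(\pi)=\sum_xd^\pi(x)e_t(x)$ and $\hat U_t(\pi)=\sum_x\hat d_t^\pi(x)e_t(x)$. Apply Lemma C.1(a),(c) to the trajectory function $\sum_he_t(x_h)\in[0,H]$. With $\chi=6H^2S\iota$, this gives
$$\hat U_t\le\chi U_t,\qquad U_t\le\chi\hat U_t.$$

The realized sum $\sum_{t,h}e_t(x_h^t)$ is at most $X(2+\log N)\le2X\iota$. For $\xi\in[0,1]$ we have $\mathbb Ee^{-\xi}\le e^{-\mathbb E\xi/2}$. By Markov's inequality for the resulting supermartingale, except with probability $e^{-\iota}$,
$$\sum_tU_t(\pi_t)\le4X\iota+2H\iota\le6X\iota .$$

Since $e_t$ is nonincreasing and $\pi_t$ maximizes $\hat U_t$, we have $U_{n^{\rm sc}+1}(\pi)\le\chi^2U_t(\pi_t)$ for all $\pi\in\Pi$ and all $t$. Averaging over $t$,
$$\sum_x\tilde d^\pi(x)\Delta_x\le2S\iota\chi\,U_{n^{\rm sc}+1}(\pi)\le\frac{12\chi^3SX\iota^2}{n^{\rm sc}}\le\gamma .$$
Each pair $(c,\ell)$ hands out at most $M$ scouting jobs. A union bound over all of them finishes the proof. ∎

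Call $(c,\ell)$ *sound* if (4) holds, $\pi^\star\in\Pi$, and every $\pi\in\Pi$ is $\epsilon_\ell$-optimal from $c$. For an item $i=(x,v)$ of phase $\ell$, put
$$w_i=18v\,\mathbb V_x(V^\star)+171H\epsilon .$$

**Lemma C.3 (Items).** Let $(c,\ell)$ be sound, $\pi\in\Pi$ and $(x,v)\in I(\pi)$.

(a) $v\Delta_x\le\gamma$, $\ v/4\le d^\pi(x)\le9v/2$, and $|d^\pi(x)/\tilde d^\pi(x)-1|\le3\sqrt{H\gamma/v}$.

(b) $v\,\mathbb P_x(V^\pi-V^\star)^2\le4H\epsilon$ and $v\,\mathbb P_x(\tilde V^\pi-V^\star)^2\le9H\epsilon$.

(c) $\sum_{i\in I(\pi)}w_i\le315H^2(1+S\epsilon)$.

(d) Let episode $k$ belong to a measuring job of $(c,\ell)$. For real numbers $a_i$ indexed by the carried items,
$$\Big|\sum_ia_iv_iY_{k,i}\Big|\le H^2\max_i|a_i|,\qquad \mathrm{Var}\Big(\sum_ia_iv_iY_{k,i}\,\Big|\,\mathcal F_k\Big)\le\sum_ia_i^2w_i .$$

*Proof.* (a) The first claim follows from (4). By Lemma C.1(a),(c),
$$\Big|\sqrt{d^\pi(x)}-\sqrt{\tilde d^\pi(x)}\Big|\le\sqrt{H\gamma}\le\sqrt v/2 .$$
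This gives the other two claims.

(b) The Bellman equations show that $\mathbb E^\pi(V_h^\star-V_h^\pi)(s_h)$ is nonincreasing in $h$. So $d^\pi(x)\mathbb P_x(V^\star-V^\pi)\le\epsilon$, and the first claim follows from (a).

Let $\psi=V^\pi-\tilde V^\pi$. Subtracting the Bellman equations of the two models gives
$$\psi_h(s)=\tilde{\mathbb E}^\pi\Big[\sum_{h'\ge h}(\mathbb P_{x_{h'}}-\tilde{\mathbb P}_{x_{h'}})V^\pi\ \Big|\ s_h=s\Big].\tag{5}$$
By Cauchy–Schwarz, Lemma C.1(b) and (4), we have $\tilde{\mathbb E}^\pi\psi_h(s_h)^2\le H^3\gamma$ for every $h$. Thus $v\tilde{\mathbb P}_x\psi^2\le H^3\gamma$. Lemma C.1(a) then gives $v\mathbb P_x\psi^2\le4H^3\gamma\le H\epsilon$. The second claim follows by the triangle inequality in $L^2(\mathbb P_x)$.

(c) By (a) and (b), $v\mathbb V_x(V^\star)\le8d^\pi(x)\mathbb V_x(V^\pi)+8H\epsilon$. By the law of total variance, $\sum_xd^\pi(x)\mathbb V_x(V^\pi)\le H^2$. Now use $|I(\pi)|\le SH$.

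(d) At most $H$ of the $Y_{k,i}$ are nonzero, and $|v_iY_{k,i}|\le H$. This gives the first bound. For the second, write
$$W^k_{h+1}(s_{h+1})-\tilde{\mathbb P}_xW^k=\big(W^k_{h+1}(s_{h+1})-\mathbb P_xW^k\big)+(\mathbb P_x-\tilde{\mathbb P}_x)W^k .$$
The first parts, multiplied by the visit indicators, are uncorrelated across triples. Each second part has square at most $H^2\Delta_x$, and at most $H$ of them occur. With $\pi$ the job's policy, the second moment is therefore at most
$$2\sum_ia_i^2\,d^\pi(x_i)\big(\mathbb V_{x_i}(W^k)+H^3\Delta_{x_i}\big)\le9\sum_ia_i^2\big(2v_i\mathbb V_{x_i}(V^\star)+18H\epsilon+H^3\gamma\big).$$
Since $H^3\gamma\le H\epsilon$, this is at most $\sum_ia_i^2w_i$. ∎

**Lemma C.4 (Packing).** The following hold in every execution, for each phase $\ell$ and size $g$.

(a) Once $c$ has finished size $g$, every $\pi\in\Pi$ has $O(\iota g)$ items that are open for this size. If $g=1$, it has none.

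(b) The number of measuring jobs of this phase and size, over all initial states, is
$$O(\iota^2)\Big(\frac{X\alpha+XM\beta}{n}+\Gamma M\sqrt{\frac\alpha n}+S_1M\Big).$$

*Proof.* (a) When no group is alive, fewer than half of the items of $I$ are open. So each new packing at least halves $|I|$, and there are $O(\iota)$ packings. By maximality, each packing drops at most $g-1$ open items of $I(\pi)$ from $I$. At the end, every item has been dropped. An item that is still open was open when it was dropped.

(b) Let $\bar\mu_i$ be the largest value that $\mu_i$ ever takes. Fix a packing and order its groups by time of death, with survivors last. While the $j$-th last group is alive, at least $j$ groups are alive. At most $M$ jobs for $c$ are outstanding at any time. So this group never has more than $M/j+1$ outstanding jobs.

These bounds sum to $O(M\iota)$ over the packing, because it has $O(X\iota)$ groups and $X\le M$. There are $O(S_1\iota)$ packings in total, and each group has $g$ items. Hence
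$$\sum_i\bar\mu_i=O(S_1Mg\iota^2).\tag{6}$$

Let $\tau(\mu_i)$ denote the right side of (2). When the last job carrying $i$ is handed out, $\nu_i<\tau(\bar\mu_i)$. So at most $\tau(\bar\mu_i)/n+\bar\mu_i$ jobs ever carry $i$. Each job carries at least $g/2$ items, so the number of jobs is at most
$$\frac2g\sum_i\Big(\frac{\tau(\bar\mu_i)}n+\bar\mu_i\Big).$$
For the middle term of $\tau$, (6) and Cauchy–Schwarz give
$$\frac1g\sum_i\sqrt{\bar\mu_i\min\{g\bar\mu_i,M\}}=O(\iota^2)\,M\min\Big\{S_1\sqrt g,\ \sqrt{XS_1/g}\Big\}.$$
The minimum is at most the geometric mean of its two terms, which is $\Gamma$. The other terms follow directly from (6) and the number of items. ∎

Fix a phase and a size. Put $Z_{k,i}=Y_{k,i}-\mathbb E[Y_{k,i}\mid\mathcal F_k]$ if the job of episode $k$ has this phase and size, carries $i$, and comes from a sound pair. Otherwise put $Z_{k,i}=0$. These conditions are $\mathcal F_k$-measurable.

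A *selection* is a set of episodes of one of two forms:

- $\{k\le k_0\}$, which has rank 1;
- $\{k\le k_0:\ m_k=m^{(j)}\text{ and }k\ge k^{(j)}\text{ for some }j\le F\}$, which has rank $F$.

**Lemma C.5 (Concentration).** There is an absolute constant $C_1$ such that the following holds with probability at least $1-\delta/2$. Take any phase, any size, any selection $\mathcal K$ of rank $F$, any nonempty set $G$ of items, and any integers $1\le\nu_i\le N$. Then
$$\sum_{i\in G}\frac{v_i}{\nu_i}\Big|\sum_{k\in\mathcal K}Z_{k,i}\Big|\le\sqrt{2z\sum_{i\in G}\frac{q_iw_i}{\nu_i^2}}+\frac{2zH^2}{\min_{i\in G}\nu_i}.$$
Here $z=C_1\iota(|G|+F)$, and $q_i$ counts the episodes of $\mathcal K$ whose job has this phase and size and carries $i$.

*Proof.* Freedman's (1975) inequality states that martingale differences $\xi_k\le b$ satisfy
$$\Pr\Big(\sum_k\xi_k>\sqrt{2Vz}+\tfrac23bz,\ \ \sum_k\mathrm{Var}(\xi_k\mid\mathcal F_k)\le V\Big)\le e^{-z}.$$
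Fix the phase, the size, the parameters of $\mathcal K$, the set $G$, the values of $\nu_i$ and $q_i$, and signs $\sigma_i$. Apply the inequality to
$$\xi_k=\mathbb I[k\in\mathcal K]\sum_{i\in G}\sigma_iv_iZ_{k,i}/\nu_i .$$
By Lemma C.3(d), we may take $b=2H^2/\min_i\nu_i$ and $V=\sum_iq_iw_i/\nu_i^2$. For given $|G|$ and $F$, there are $\exp(O(\iota(|G|+F)))$ choices of what we fixed. A union bound finishes the proof. ∎

## D Proof of Theorem 4.1

We work on the events of Lemmas C.2 and C.5.

**Lemma D.1.** Suppose that $(c,\ell)$ reaches Step 4 and is sound. Suppose also that all measuring jobs so far come from sound pairs. Then $|\hat V^\pi-V_1^\pi(c)|\le\epsilon/8$ for all $\pi\in\Pi$.

*Proof.* By Lemma C.4(a), every item of $\pi$ is closed for size 1. So (3) is well defined.

**Bias.** Let $\bar V^\pi$ be $\hat V^\pi$ with each $Y_{k,i}$ replaced by its conditional mean. By (5),
$$V_1^\pi(c)=\tilde V_1^\pi(c)+\sum_x\tilde d^\pi(x)(\mathbb P_x-\tilde{\mathbb P}_x)V^\pi .$$
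Fix $i=(x,v)\in I(\pi)$ and an episode $k$ in the sum for $\hat u_i$. Let $\rho_k$ be the ratio of the true to the estimated probability of visiting $x$ in that episode. Then
$$\mathbb E[Y_{k,i}\mid\mathcal F_k]+(\tilde{\mathbb P}^k_x-\tilde{\mathbb P}_x)W^k-(\mathbb P_x-\tilde{\mathbb P}_x)V^\pi=(\mathbb P_x-\tilde{\mathbb P}_x)\phi+(\rho_k-1)(\mathbb P_x-\tilde{\mathbb P}^k_x)W^k,$$
where $\phi=W^k-V^\pi$.

Apply Lemma C.3(b) to $\pi$ and to the policy of episode $k$. This gives $v\mathbb P_x\phi^2\le25H\epsilon$. Lemma C.1(a) then gives $v(\mathbb P_x+\tilde{\mathbb P}_x)\phi^2\le76H\epsilon$. By Lemmas C.1(b) and C.3(a),
$$v|(\mathbb P_x-\tilde{\mathbb P}_x)\phi|\le13\sqrt{H\gamma\epsilon},\qquad v\big|(\rho_k-1)(\mathbb P_x-\tilde{\mathbb P}^k_x)W^k\big|\le3H^{3/2}\gamma\le2\sqrt{H\gamma\epsilon}.$$

Since $\tilde d^\pi(x)<2v$, each item contributes at most $30\sqrt{H\gamma\epsilon}$ to the bias. A triple with no item has $\tilde d^\pi(x)<8H\gamma$. It contributes at most $8H^2\gamma\le30\sqrt{H\gamma\epsilon}$. At most $SH$ triples have $\tilde d^\pi(x)>0$. Therefore
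$$|\bar V^\pi-V_1^\pi(c)|\le30SH\sqrt{H\gamma\epsilon}\le\epsilon/16 .$$

**Noise.** Let $G_g$ be the items of $\pi$ for which (3) uses size $g$. If $2g\le SH$, these items are open for size $2g$. Otherwise $|G_g|\le SH<2g$. In both cases $|G_g|=O(\iota g)$, by Lemma C.4(a).

Put $\mathcal V=315H^2(1+S\epsilon)$, so that $\sum_{i\in G_g}w_i\le\mathcal V$. Also put
$$E=\iota\sqrt{\mathcal V/\alpha}+\iota^2H^2/\beta .$$
The reported episodes are all past episodes, minus those that each agent has played since its last upload. At most $n\mu_i$ unreported episodes carry $i$, and they belong to at most $\mu_i$ agents. We apply Lemma C.5 three times. Each time we use (2) and $g\le M$.

1. *All past episodes.* Here $z=O(\iota^2g)$ and $q_i\le\nu_i+n\mu_i$. By (2), $q_i/\nu_i^2\le2/(g\alpha)$ and $\nu_i\ge M\beta$. The bound is $O(E)$.

2. *Unreported episodes, for the items with $g\mu_i>M$.* Use one selection of rank $M$ for all these items. Then $z=O(\iota^2M)$ and $q_i/\nu_i^2\le1/(M\alpha)$. The bound is $O(E)$.

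3. *Unreported episodes, for the items with $0<g\mu_i\le M$.* Treat each item separately, with a selection of rank at most $\mu_i$. Then $z=O(\iota\mu_i)$ and $q_i/\nu_i^2\le1/(g\mu_i\alpha)$. The bound for item $i$ is
$$O\Big(\sqrt{\frac{\iota w_i}{g\alpha}}+\frac{\iota H^2}{g\beta}\Big).$$
By Cauchy–Schwarz, the sum over these items is $O(E)$.

Summing over the $O(\iota)$ sizes and using $\tilde d^\pi(x_i)<2v_i$, we get
$$|\hat V^\pi-\bar V^\pi|=O(\iota E)=O(\epsilon/\sqrt{C_0}).$$
This is at most $\epsilon/16$ when $C_0$ is large enough. ∎

**All pairs are sound.** In phase 0, every policy is $H$-optimal. Under the conclusion of Lemma D.1, Step 4 keeps $\pi^\star$ and keeps only $\epsilon_\ell/2$-optimal policies. Induction over the eliminations, in the order in which they occur, proves soundness. So every episode of a phase-$\ell$ job has regret at most $\epsilon_\ell$.

**Summing the regret.** Fix a phase. Scouting takes at most $S_1Mn^{\rm sc}$ episodes, with regret $\tilde O(M\,\mathrm{poly}(HSA))$.

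Since $n\le2\alpha\sqrt{X/S_1}$, we have $S_1n\le2\Gamma\sqrt{\alpha n}$. By Lemma C.4(b), measuring therefore takes
$$\tilde O\big(X\alpha+\Gamma M\sqrt{\alpha n}+XM\beta\big)$$
episodes.

If $\epsilon>1/X$, then $\alpha$, $\beta$ and $n$ are all $\tilde O(\mathrm{poly}(HSA))$. The regret of the phase is then $\tilde O(M\,\mathrm{poly}(HSA))$.

If $\epsilon\le1/X$, then $\alpha=\tilde O(H^2/\epsilon^2)$. The phase has at most $N$ episodes, so its measuring regret is
$$\tilde O\Big(\min\{\epsilon N,\ XH^2/\epsilon\}+\Gamma MH\sqrt n+XMH^2\Big).$$
The minimum is at most $H\sqrt{XN}$, and $\sqrt n\le\sqrt{2N/B}+1$.

Finally, $\Gamma MH\sqrt{N/B}=H\sqrt{XN}\sqrt{B^\star/B}$. Summing over the $O(\iota)$ phases proves the theorem. ∎

## E Proof of Theorem 4.2

Each agent uploads once at the start and once for each completed job. There are three kinds of jobs.

- There are $O(S_1M\iota)$ scouting jobs.
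- At most $B/2$ measuring jobs of length $\lceil2N/B\rceil$ are completed.
- In the remaining phases, $n\ge\alpha\sqrt{X/S_1}\ge\alpha\ge X\beta$. Lemma C.4(b) and $X\le M$ give $O(S_1M\iota^2)$ jobs for each phase and size, and $O(S_1M\iota^4)$ in all.

The total is at most $B$ when $C$ is large enough.

We now count scalars. To compute (3), the server needs only episode counts for each job and sums of $Y_{k,i}$ for each phase, size and item. So the measuring results in one upload take $\tilde O(X)$ scalars. A measuring job is described by $O(SH)$ scalars, and at most $B+S_1M$ of them are handed out.

Each set $\Pi$ is determined by the earlier scout models and corrections $\hat u_i$ of its initial state. So a scouting job and its result take $\tilde O(S^2AH)$ scalars. Adding these counts proves the claim. ∎

## F Proof of Theorem 4.3

### F.1 The gadget

We modify the construction of Domingues et al. (2021). Given $S'$ states, with $5\le S'\le S$, let $S_0$ be the largest power of two with $2S_0+3\le S'$. Let $H_0$ be the largest power of two with $H_0\le H/3$. Let $L=L_1L_2$, where $L_1\le S_0$ and $L_2\le H_0$ are powers of two.

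The gadget has a start state, a waiting state, a binary tree with $S_0$ leaves, and two absorbing states called good and bad. Split the steps $2,\dots,H_0+1$ into $L_2$ equal intervals. An episode runs as follows.

1. The agent stays in the start state until the first step of a uniformly random interval, when it is in the waiting state. Time-dependent transitions realize this.
2. It chooses the step of that interval at which it leaves for the root of the tree. At the last step of the interval it must leave.
3. The first $\log_2L_1$ branchings of the tree are uniformly random. The agent controls the others.
4. At a leaf, it picks an action and moves to the good or the bad state.

The only reward is 1 in the good state during the last $H_1=\lfloor H/3\rfloor$ steps. Since $H\ge3\log_2(2S)$, an absorbing state is reached by the first of these steps.

The random choices in parts 1 and 3 determine a uniform *cell*, one of $L$. Within the cell, the agent freely picks an *arm*, which consists of an exit step, a leaf and an action. Each cell has $A'=S_0H_0A/L$ arms.

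A parameter $\theta$ marks one arm in each cell. A marked arm leads to the good state with probability $\frac12+\varepsilon$, and every other arm with probability $\frac12$. An episode is a *hit* if its arm is marked, and a *miss* otherwise. The expected regret equals $H_1\varepsilon$ times the expected number of misses. In the *null* gadget, no arm is marked.

**The first term.** Take $S'=S$ and $L=1$, and keep all agents active. This is a Bernoulli bandit with $A'=\Theta(SAH)$ arms and $N$ plays. For a suitable $\varepsilon$, every algorithm has expected regret $\Omega(\min\{\sqrt{A'N},N\})$ on this family (Auer et al., 2002, Theorem 5.1 and its proof). Multiplying by $H_1$ gives $\Omega(\sqrt{H^3SAN})$.

From now on, $L$ is the largest power of two with $L\le\min\{S_0H_0,\sqrt{S_0H_0A}\}$. Then $A'\ge\max\{L,2\}$.

### F.2 Hiding one gadget

**Lemma F.1.** Let $B'\ge M$ and $\lambda=\log(200B'L)$. Let $K'$ be an integer with $MK'\ge3B'L\lambda$. There exist
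$$\varepsilon=\Omega\Big(\frac f\lambda\sqrt{\frac{L}{MK'B'}}\Big)$$
and an $f$-limited scheduler for each $\theta$ with the following property. For every algorithm and uniformly random $\theta$, with probability at least $1/6$, the first $K'$ slots contain more than $B'$ uploads or at least $MK'/8$ misses.

*Proof.* Set
$$n=\lceil MK'/B'\rceil,\qquad \bar n=\frac{3n\lambda}L,\qquad \eta=\frac f{100B'},\qquad \varepsilon=\frac{\eta}{8\sqrt{\bar n\lambda}} .$$
Since $n\le2MK'/B'$, this $\varepsilon$ has the stated order. Also $\varepsilon\le1/4$.

**The scheduler.** Split each agent's $K'$ slots into consecutive *windows* of length $n$, the last possibly shorter. There are at most $2B'$ windows in total.

An agent is at a *checkpoint* when it has just finished a window or requests an upload. Its *block* $y$ consists of the episodes since its previous checkpoint. Let
$$\Lambda_\theta(y)=\prod_{\text{hits in }y}(1+2\varepsilon\sigma),$$
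where $\sigma=1$ if the hit ends in the good state and $\sigma=-1$ otherwise. This is the likelihood ratio of $y$ against the null gadget.

At each checkpoint, the agent *survives* with probability
$$\min\{1,\ (1-\eta)/\Lambda_\theta(y)\}.$$
Otherwise it *fails*. It then becomes inactive before uploading, and stays inactive for the rest of the $K'$ slots. The coin after the last window affects only the analysis. For the null gadget, we let each checkpoint be survived with probability $1-\eta$. The actual scheduler ignores all failures after the first $f$, so it is $f$-limited.

**Two modifications.** Fix the algorithm's random bits, so that it is deterministic. We analyze a process in which no failure is ignored, and in which the server forbids further requests once it has received more than $B'$ uploads.

This process has at most $2B'$ uploads, and at most $M\le B'$ requests that end in failure. So it has at most $5B'$ checkpoints. It agrees with the actual process until there are more than $B'$ uploads or more than $f$ failures. It therefore suffices to show that, with probability at least $1/6$, it has at most $f/2$ failures and at least $MK'/8$ misses.

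**Comparing with the null gadget.** The *record* $\mathcal R=(\mathcal R_m)_m$ lists the survived checkpoints of each agent, with their blocks. Call $\mathcal R$ *$\theta$-typical* if all its blocks have $\Lambda_\theta\ge1-\eta$. We claim that
$$\Pr\nolimits_\theta(\mathcal R)\ge\Pr\nolimits_{\rm null}(\mathcal R)\quad\text{for every $\theta$-typical }\mathcal R .\tag{7}$$

The record determines all uploads and their times. Hence it determines all messages and replies of the server. Give each agent an independent source of transitions and survival coins. By induction over the slots, $\mathcal R$ occurs if and only if every agent $m$, run alone with those server messages, produces $\mathcal R_m$. So the probability of $\mathcal R$ is a product over agents.

Now fix one agent, its incoming messages and its survived blocks so far. Suppose its next block equals $y$ with probability $p(y)$ under the null gadget. Under $\theta$, this probability is $p(y)\Lambda_\theta(y)$. The probability of seeing $y$ and surviving is therefore
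$$p(y)\min\{\Lambda_\theta(y),\,1-\eta\}\ \text{ under }\theta,\qquad p(y)(1-\eta)\ \text{ under the null gadget.}$$
These are equal when $\Lambda_\theta(y)\ge1-\eta$. Summing over $y$ shows that the failure probability is at least $\eta$ under $\theta$, and exactly $\eta$ under the null gadget. Multiplying these factors proves (7).

**Three events under the null gadget.** Run the null process and draw $\theta$ uniformly and independently.

(i) *Few failures.* The expected number of failures is at most $5B'\eta=f/20$. So it exceeds $f/2$ with probability at most $1/10$.

(ii) *Typicality.* Fix a window. Since $n\ge3L\lambda$, Chernoff's bound shows that every cell occurs at most $2n/L$ times in it, except with probability $Le^{-\lambda}$.

Condition on such an execution. The number $Y$ of hits in the window is a sum over cells of independent variables in $[0,2n/L]$. Its mean is at most $n/A'\le n/L$. Thus $\mathbb Ee^{YL/(2n)}\le e^{(e-1)/2}$. Since $\lambda\ge2$, we get $\Pr(Y>\bar n)\le e^{-\lambda}$.

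Now condition on $\theta$ instead. The signs $\sigma$ of successive hits are fair coins given the past. By the maximal Azuma–Hoeffding inequality, the partial sums over the window's first $\lfloor\bar n\rfloor$ hits stay within $\pm\sqrt{2\bar n\lambda}$, except with probability $2e^{-\lambda}$.

So all windows have these properties, except with probability $2B'(L+3)e^{-\lambda}\le0.04$. Every block lies in one window. Using $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$, every block then satisfies
$$\log\Lambda_\theta\ \ge\ -4\varepsilon\sqrt{2\bar n\lambda}-4\varepsilon^2\bar n\ \ge\ -\eta\ \ge\ \log(1-\eta).$$

(iii) *Many misses.* Given a record with at most $f/2$ failures, it contains at least $MK'/2$ episodes. The fraction of hits among them has mean $1/A'\le\frac12$. By Markov's inequality, this fraction exceeds $\frac34$ with probability at most $\frac23$.

Hence, with probability at least $1-0.1-0.04-\frac23>\frac16$, the record is $\theta$-typical, has at most $f/2$ failures, and contains at least $MK'/8$ misses. This event depends only on $\theta$ and $\mathcal R$. By (7), it is at least as likely when the gadget is $\theta$. ∎

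### F.3 Reusing the stalled agents

Let $J=\min\{S_1,\lfloor S/5\rfloor\}=\Theta(S_1)$. Build $J$ disjoint gadgets with $S'=\lfloor S/J\rfloor$, with their start states in $\mathcal S_1$. Unused states are absorbing and have no reward. Then $L=\Theta(\kappa)$.

Draw the parameters $\theta_1,\dots,\theta_J$ independently and uniformly. Put
$$K'=\lfloor K/J\rfloor,\qquad B'=\lceil12B/J\rceil .$$
Then $B'\ge M$, $\ MK'/B'=\Theta(N/B)$ and $\lambda=O(\log(BSH))$.

**Case 1: $MK'<3B'L\lambda$.** Then $N/B=O(\kappa\lambda)$. So the second term of the theorem is $O(HS_1M\kappa)=O(HM\sqrt{S_1X})$. Since $N\ge S_1M^2$, this is $O(H\sqrt{XN})$, and the first term covers it.

**Case 2: $MK'\ge3B'L\lambda$.** Use $J$ consecutive segments of $K'$ slots, which together contain at most $N$ episodes. At the start of segment $j$, the scheduler releases all stalled agents. It then starts every episode in gadget $j$ and follows Lemma F.1. After the last segment, it keeps all agents active.

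The past at the start of segment $j$ is independent of $\theta_j$. So Lemma F.1 applies conditionally on that past. The expected number of segments with more than $B'$ uploads is at most $B/B'\le J/12$. Hence the expected number of segments with at least $MK'/8$ misses is at least $J/6-J/12=J/12$. Averaged over the parameters, the expected regret is at least
$$H_1\varepsilon\cdot\frac{JMK'}{96}=\Omega\Big(\frac{HJf}{\lambda}\sqrt{\frac{LMK'}{B'}}\Big)=\Omega\Big(\frac{HS_1f}{\log(BSH)}\sqrt{\frac{\kappa N}B}\Big).$$
Some choice of the parameters attains this bound.

The larger of the two lower bounds is at least half of their sum. This proves Theorem 4.3. ∎
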